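# Black-box complexity of local minimization with and without gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis showed that an $\epsilon$-approximate local minimum on the $n$-dimensional unit cube can be found with $4nN^2$ function and gradient evaluations. Here $N=M/\epsilon$, and $M$ is a Lipschitz constant of the gradient in the $\infty$-norm. Without gradients his bound grows to $O(n^2N^2)$. Our first result is that, under the same hypothesis, exact function values alone suffice at a much lower cost: $O(n^{3/2}N^2)$ evaluations for a deterministic algorithm, and $O(nN^2\log^2 n)$ in expectation for a randomized one.

Our second result is a pair of lower bounds, valid when $n$ and $N$ both exceed a constant multiple of $\log^2(nN)$. In this range, even randomized algorithms with gradients need $\Omega(nN^2)$ evaluations, and deterministic algorithms without gradients need $\Omega(n^{3/2}N^2/\log^7(nN))$. So in this range Vavasis's bound is optimal up to a constant, and both new algorithms are optimal up to logarithmic factors.

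## 1 The black-box model

A minimization routine often sees its objective only through a subroutine, and its cost is then measured by the number of calls. Vavasis [1990] began the worst-case study of this cost for local minimization. His first theorem says that the cost is polynomial in the number of variables. We ask for the degree of the polynomial. The answer turns out to depend on whether gradients and random bits are available.

The paper is arranged as follows. This section fixes the model and lists the results. Section 2 gives a deterministic algorithm that uses no gradients. Section 3 proves a lower bound for algorithms that have gradients, and Section 4 a larger one for deterministic algorithms that do not. Section 5 speeds up the algorithm by randomization. Section 6 compares the results with earlier work.

We keep Vavasis's hypotheses. The domain is $I^n=[0,1]^n$. The objective $f$ is continuously differentiable and satisfies

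$$\|\nabla f(x)-\nabla f(y)\|_\infty\le M\|x-y\|_\infty\qquad(x,y\in I^n).\tag{1}$$

An algorithm knows $n$, $M$ and $\epsilon$ and computes with exact real numbers. It may evaluate $f$, and in one version also $\nabla f$, at any point of $I^n$. Only evaluations are counted. We write $N=M/\epsilon$ and assume $n\ge2$ and $N\ge1$.

**Definition.** *A point $x\in I^n$ is an **$\epsilon$-approximate local minimum** if $f(x)\le f(y)+\epsilon\|y-x\|_1$ for all $y\in I^n$ sufficiently near $x$.*

Say that a vector $g$ *passes the $\theta$-test* at a point $x$ of a box if $g_i\le\theta$ whenever $x_i$ is above its lower bound, and $g_i\ge-\theta$ whenever $x_i$ is below its upper bound. If $\nabla f(x)$ passes, $x$ is a *$\theta$-KKT point*. Vavasis [1990, Section 1] shows that every $\epsilon$-approximate local minimum is an $\epsilon$-KKT point, and that every $\theta$-KKT point with $\theta<\epsilon$ is an $\epsilon$-approximate local minimum.

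Our upper bounds hold for all $n$ and $N$. Our lower bounds assume

$$\min(n,N)\ge C_0\lambda^2,\qquad\text{where }\lambda=\log_2(nN)\tag{2}$$

and $C_0$ is a sufficiently large absolute constant. Some such condition is needed, because for fixed $n$ the exponent of $N$ is less than 2. The results are as follows.

| Information | Upper bound | Lower bound, assuming (2) |
|---|---|---|
| Values and gradients | $O(nN^2)$ (Vavasis) | $\Omega(nN^2)$, even if randomized (Theorem 2) |
| Values, randomized | $O(nN^2\log^2n)$ (Theorem 4) | $\Omega(nN^2)$ (Theorem 2) |
| Values, deterministic | $O(n^{3/2}N^2)$ (Theorem 1) | $\Omega(n^{3/2}N^2/\lambda^7)$ (Theorem 3) |

The best earlier bound known to us for the last two rows, when $n$ is large, is Vavasis's $O(n^2N^2)$. All implied constants in this paper are absolute, and $C$ denotes an absolute constant that may change from line to line.

## 2 A deterministic algorithm without gradients

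Like Vavasis's algorithm LOCAL1, our algorithm walks on a grid one coordinate at a time. To choose a step without gradients, LOCAL1 inspects all $2n$ neighbors. We instead keep an estimate of the gradient and update it from a few measurements. We call the algorithm TRACK1.

Let $K=\lceil8N\rceil$ and $F(y)=(K^2/M)f(y/K)$ on $[0,K]^n$. Then $F$ satisfies (1) with constant 1. If $y$ is a 7-KKT point of $F$, then $y/K$ is a $(7\epsilon/8)$-KKT point of $f$, which is all we need. The following lemma is the reason that updates can be cheap.

**Lemma 1.** *For all $y,y'\in[0,K]^n$ we have $\|\nabla F(y)-\nabla F(y')\|_1\le\|y-y'\|_1$.*

**Proof.** If $F$ is $C^2$, the Lipschitz condition says that every row of the Hessian has 1-norm at most 1. By symmetry so does every column, and we integrate along the segment from $y$ to $y'$. In general, convolve $F$ with a smooth probability density of small support. This preserves the Lipschitz condition on a slightly smaller cube. Shrinking the support proves the claim for interior points, and continuity extends it to the boundary. ∎

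Next we explain how gradients are measured. For feasible $y$ and $y+d$,

$$|F(y+d)-F(y)-d^T\nabla F(y)|\le\tfrac12\|d\|_1\|d\|_\infty.\tag{3}$$

Any vector $a$ can be written as $a^+-a^-$, where $a^+$ and $a^-$ are feasible directions at $y$ with disjoint supports. By (3), for small $t>0$ the quotient $(F(y+ta^+)-F(y+ta^-))/t$ is within $t\|a\|_1\|a\|_\infty$ of $a^T\nabla F(y)$. So two evaluations give one *measurement* $a^T\nabla F(y)$, with any prescribed positive error. Four evaluations give one measurement of a difference of two gradients.

To start, measure each partial derivative at the origin with error at most 1, and call the result $g$. By (3), $|F(y)-F(0)-g^Ty|\le nK^2$ on the cube. We begin at a vertex minimizing $g^Ty$, where $F$ is therefore within $2nK^2$ of its minimum.

The algorithm then runs in *epochs*. An epoch has a maximum length $E$ and consists of two parts.

(a) Measure all $n$ partial derivatives at the current point with error at most $1/4$, obtaining $\hat g$. If $\hat g$ passes the 6-test, stop and return the current point.

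(b) Do the following at most $E$ times. If $\hat g$ passes the 3-test, end the epoch. Otherwise choose a coordinate $i$ at which it fails, and move one unit in that coordinate against the sign of $\hat g_i$. If this does not lower $F$ by at least $1/2$, undo the move and end the epoch. Unless this was the $E$th move, update $\hat g$ for the new point.

All iterates are integer points of the cube. Whatever the update rule, a returned point is a 7-KKT point, and at most $4nK^2$ moves are kept.

Call an epoch *accurate* if $\|\hat g-\nabla F\|_\infty\le2$ at each of its tests. In an accurate epoch every move follows a slope greater than 1, so by (3) no move is undone. If such an epoch ends early in (b), the current point is a 5-KKT point, and the next epoch stops in (a). Hence

$$\text{the number of accurate epochs is at most }4nK^2/E+2.\tag{4}$$

It remains to give the update rule. We use a known estimate, based on the matrices of DeVore [2007]; see also Nelson, Nguyen and Woodruff [2014].

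**Lemma 2.** *Let $Q$ be a prime and $d$ a positive integer with $Q^d\ge n$. Let $v\in\mathbb R^n$ satisfy $\|v\|_1\le R$. From $Q^2$ measurements of $v$, each with error at most $R/Q$, one can compute $\hat v$ with $\|\hat v-v\|_\infty\le dR/Q$.*

**Proof.** Assign to the indices $i$ distinct polynomials $\phi_i$ of degree less than $d$ over the field with $Q$ elements. For each pair $(s,t)$ of field elements, measure the sum of the $v_i$ with $\phi_i(s)=t$. Let $\hat v_i$ be the average over $s$ of the measurements indexed by $(s,\phi_i(s))$. In this average $v_i$ has coefficient 1. Every other entry has coefficient at most $(d-1)/Q$, since two of the polynomials agree in at most $d-1$ places. ∎

Take $E=2^\ell$ with $\ell=\lceil\frac12\log_2n\rceil$. Let $y_0,y_1,\dots$ be the points of an epoch and $\hat g_0,\hat g_1,\dots$ the estimates. For $0<t<E$, let $2^j$ be the largest power of two dividing $t$, and put $k=\ell-j\ge1$. By Lemma 1, the vector

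$$v=\nabla F(y_t)-\nabla F(y_{t-2^j})$$

has 1-norm at most $2^j$. Apply Lemma 2 with $R=2^j$, $d=2k$, and a prime $Q$ between $2k^32^j$ and $4k^32^j$. This is allowed because $Q^d\ge4^{k(j+1)}\ge4^\ell\ge n$. We obtain $\hat v$ with error at most $1/k^2$, and we set $\hat g_t=\hat g_{t-2^j}+\hat v$.

Unwinding this recursion uses each value of $j$ at most once. The error of $\hat g_t$ is therefore at most $1/4+\sum_k1/k^2<2$, and every epoch is accurate.

A given value of $j$ occurs at most $2^{\ell-j}$ times in an epoch. So the updates of one epoch take at most

$$\sum_{j<\ell}2^{\ell-j}\cdot16(\ell-j)^64^j\le16\cdot4^\ell\sum_{k\ge1}k^62^{-k}=O(n)$$

measurements. The rest of the epoch also costs $O(n)$. By (4) there are $O(\sqrt n\,N^2)$ epochs. We have proved the following.

**Theorem 1.** *For every $f$ satisfying (1), the deterministic algorithm TRACK1 finds an $\epsilon$-approximate local minimum with $O(n^{3/2}N^2)$ function evaluations and no gradient evaluations.*

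## 3 A lower bound for algorithms with gradients

We now show that, under (2), no algorithm improves on $nN^2$ by more than a constant factor. The hard functions force the algorithm to learn about $nN^2$ secret sign vectors, essentially one at a time. Since there are only $n$ variables, the variables must be reused. We arrange this by a recursion that doubles the work at each level and adds only a few variables.

It is convenient to work on a box $Z=\prod_i[-w_i,w_i]$ with unequal half-widths $w_i\ge1$. Call $z\in Z$ a *rest point* of a $C^2$ function $G$ if, for every $i$,

$$z_i<\tfrac34w_i\ \Rightarrow\ \partial_iG(z)\ge-1,\qquad z_i>-\tfrac34w_i\ \Rightarrow\ \partial_iG(z)\le1.$$

We keep track of three quantities:

$$\alpha_i=\sup|\partial_iG|,\qquad\beta=\sup\|\nabla G\|_1,\qquad\Lambda_i=\sup\sum_j|\partial_i\partial_jG|.$$

The next lemma transfers a hard problem from $Z$ to the cube.

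**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Suppose that $Z$ has at most $n$ variables, that all $w_i\le W$, and that $\Lambda\ge1$ satisfies $C_1\Lambda W\le N$. Then there is a map $z:I^n\to Z$ such that each $G$ with $\Lambda_i\le\Lambda$ and $\alpha_i\le\Lambda w_i$ for all $i$ gives rise to a function $f$ satisfying (1), for which:*

1. *$f(x)$ can be computed from $x$ and $G(z(x))$, and $\nabla f(x)$ from $x$ and $\nabla G(z(x))$;*
2. *if $x$ is an $\epsilon$-KKT point of $f$, then $z(x)$ is a rest point of $G$.*

**Proof.** Fix a smooth odd function $\psi:\mathbb R\to[-1,1]$ with $0\le\psi'\le1$ that is the identity on $[-\frac78,\frac78]$ and is constant on $[2,\infty)$. Fix a smooth even convex function $\omega$ that vanishes on $[-\frac34,\frac34]$ and has slope 2 on $[\frac78,\infty)$. Put

$$\xi_i=W(2x_i-1),\qquad z_i=w_i\psi(\xi_i/w_i),\qquad f(x)=\frac{\epsilon}{2W}\Big(G(z)+\sum_iw_i\,\omega(\xi_i/w_i)\Big),$$

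and ignore any unused variables. Statement 1 is clear. With $\psi$ and $\omega$ evaluated at $\xi_i/w_i$, we have $\partial_if=\epsilon(\psi'\partial_iG+\omega')$. Row $i$ of the Hessian of $f$ has 1-norm at most $2W\epsilon(\Lambda_i+C\alpha_i/w_i+C/w_i)$. This is at most $M$ for a suitable $C_1$.

Let $x$ be an $\epsilon$-KKT point with $z_i<\frac34w_i$. Then $\xi_i<\frac34w_i$, so $x_i<1$ and $\psi'\partial_iG+\omega'\ge-1$. If $\xi_i\ge-\frac78w_i$, then $\psi'=1$ and $\omega'\le0$. Otherwise $\omega'=-2$, which forces $\partial_iG>0$. In both cases $\partial_iG\ge-1$. The other condition is symmetric. ∎

The variables will be grouped into *registers*. A register of level $k$ has $m_k$ variables, each of half-width $w_k$; these numbers are chosen later. A *key* for the register is a vector $u\in\{-1,1\}^{m_k}$. If the register holds the vector $a$, its *overlap* with the key is $p=u^Ta/(m_kw_k)\in[-1,1]$. A point *hits* the key if $p\ge1/4$. Put $\eta_k=2m_kw_k$. We use two facts.

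(K1) A fixed point hits a uniformly random key with probability at most $e^{-m_k/32}$. This is Hoeffding's inequality.

(K2) Suppose $G$ depends on the register only through $p$, and $\partial G/\partial p\le-\eta_k$ at a rest point. Then $p\ge3/4$ there. Indeed, $u_i\,\partial G/\partial a_i\le-2$, so $u_ia_i\ge\frac34w_k$ for every $i$.

Fix smooth nondecreasing functions $s,\chi:[-1,1]\to[0,1]$ as follows. The function $s$ is 0 on $[-1,\frac12]$ and 1 on $[\frac34,1]$. The function $\chi$ is 0 on $[-1,\frac14]$ and has $\chi'\ge1$ on $[\frac12,1]$.

**Definition.** *A **lock** of level $k$ and depth $D$ on $Z$ is a $C^2$ function*

$$G(z,r)=H(z)-\eta_{k+1}s(q)(1+r),\qquad z\in Z,\ r\in[-1,1],$$

*with values in $[-D,0]$. Here $q$ is the overlap of one register of $z$ with a key, called the **last key**. We require that $q\ge3/4$ whenever $z$ is a rest point of $G(\cdot,r)$ for some $r$.*

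Thus $\partial_rG\le0$ everywhere, and $\partial_rG=-\eta_{k+1}$ at rest points. Near a point that does not hit the last key, $G=H$. We will substitute the overlap of another key for $r$. That key then stays invisible until the last key of the lock is hit.

At level 0 we take one register, one key with overlap $q$, and the function

$$G=-\eta_0(1+q)-\eta_1s(q)(1+r).$$

By (K2) this is a lock, of depth $D_0=2\eta_0+2\eta_1$.

For $k\ge1$, let $G_1,G_2$ be locks of level $k-1$ and depth $D_{k-1}$ on the *same* box, with variable $z$. Add two registers of level $k$, with keys $u_1,u_2$ and overlaps $p_1,p_2$. Define

$$G=(1-s(p_1))\,G_1(z,p_1)+s(p_1)\big(G_2(z,p_2)-D_{k-1}\big)-\eta_k\chi(p_1)-\eta_{k+1}s(p_2)(1+r).\tag{5}$$

Opening $G_1$ reveals $u_1$. Moving to $u_1$ replaces $G_1$ by a lowered copy of $G_2$, which must then be opened using the same variables.

At the top we put $J$ locks $G_1,\dots,G_J$ of level $L$ in series, on *separate* boxes. Add $J$ registers of level $L+1$, with keys $u_j$ and overlaps $p_j$. With $p_0=1$, define

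$$G=\sum_{j=1}^Js(p_{j-1})\,G_j(z_j,p_j).\tag{6}$$

The last key of (5) is $u_2$, and we call $u_J$ the last key of (6).

**Lemma 4.** *The function (5) is a lock of level $k$ and depth $D_k=2D_{k-1}+\eta_k+2\eta_{k+1}$. Every rest point of (6) hits $u_J$.*

**Proof.** The bound on the depth is immediate. At a rest point of (5), consider

$$\frac{\partial G}{\partial p_1}=s'(p_1)(G_2-D_{k-1}-G_1)+(1-s(p_1))\,\partial_rG_1-\eta_k\chi'(p_1).$$

All three terms are nonpositive. If $p_1\ge1/2$, the third is at most $-\eta_k$. If $p_1<1/2$, then $z$ is a rest point of $G_1(\cdot,p_1)$, and the second term equals $-\eta_k$. In either case (K2) gives $p_1\ge3/4$. Then $s(p_1)=1$, so $z$ is a rest point of $G_2(\cdot,p_2)$. Hence $\partial G/\partial p_2\le-\eta_k$, and (K2) gives $p_2\ge3/4$.

At a rest point of (6), suppose $s(p_{j-1})=1$, as is true for $j=1$. Then $z_j$ is a rest point of $G_j(\cdot,p_j)$. So

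$$\partial G/\partial p_j=-\eta_{L+1}+s'(p_j)G_{j+1}\le-\eta_{L+1},$$

where $G_{J+1}=0$. By (K2), $p_j\ge3/4$ and $s(p_j)=1$. Induction on $j$ finishes the proof. ∎

For a lock, the quantities $\alpha_i,\beta,\Lambda_i$ refer to derivatives in $z$ only, with the suprema taken over $r$ as well. For (6) we put $D_{L+1}=D_L$.

**Lemma 5.** *Suppose $D_k\le\kappa m_kw_k^2$ at every level. In any function built as above, a variable $i$ of level $k$ satisfies*

$$\alpha_i\le C\kappa w_k,\qquad\Lambda_i\le C\kappa\Big(\sum_{l\le k}\frac{m_lw_l}{m_kw_k}+\sum_{l>k}\frac{w_k}{w_l}\Big).$$

**Proof.** Consider one application of (5) at level $k$. Let $\alpha_i,\beta,\Lambda_i$ be bounds valid for both $G_1$ and $G_2$. A lock is affine in $r\in[-1,1]$, so $|\partial_r\partial_iG_j|\le\alpha_i$ and $\|\partial_r\nabla_zG_j\|_1\le\beta$.

The $z$-gradient and $z$-Hessian of (5) are convex combinations of those of $G_1$ and $G_2$. The first and second derivatives of (5) in $p_1,p_2$ are at most $CD_k$ in magnitude. A mixed derivative in $z_i$ and $p_j$ is at most $C\alpha_i$, and the magnitudes of these sum over $i$ to at most $C\beta$. Finally, the gradient of $p_j$ has $m_k$ nonzero entries, each of magnitude $1/(m_kw_k)$. The chain rule now gives three conclusions.

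- For an old variable, $\alpha_i$ does not increase, and $\Lambda_i$ increases by at most $C\alpha_i/w_k$.
- For a new variable, $\alpha_i\le CD_k/(m_kw_k)$ and $\Lambda_i\le CD_k/(m_kw_k^2)+C\beta/(m_kw_k)$.
- The bound $\beta$ increases by at most $CD_k/w_k\le C\kappa m_kw_k$.

The last two statements hold at level 0, starting from $\beta=0$. In (6), each $z_j$ interacts with at most two new registers, and each new register with at most two locks and two other new registers. So the first two statements hold there too, with $\beta$ the bound for a single lock. Summing over the levels proves the lemma. ∎

We turn to what an algorithm can learn. Choose all keys independently and uniformly, including those of the two locks in each application of (5). A query to a lock at $z$ returns the value and gradient of $G(\cdot,r)$ at $z$ for all $r$. Let $\tau$ be the number of queries made before the first one that hits the last key. Call a random function *$(\gamma,T)$-hard* if $\mathbb E\min(\tau,T)\ge\gamma T$ for every algorithm, randomized or not, that goes on querying forever. By (K1), the lock of level 0 is $(1-e^{-m_0/32},1)$-hard.

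**Lemma 6.** *Let $G$ be formed by (5), in which case $J=2$, or by (6). Suppose that the locks $G_j$ are independent and $(\gamma,T)$-hard, and that the new keys have length $m$. Then $G$ is $(\gamma-J^2Te^{-m/32},\,JT)$-hard.*

**Proof.** Let $G^{(j)}$ be the function obtained by replacing $p_j,\dots,p_J$ with $-1$ in the formula for $G$. It has two properties. First, $G=G^{(j)}$ near any point that hits neither the last key of $G_j$ nor any of $u_j,\dots,u_J$. Second, a query to $G^{(j)}$ can be answered from $G_1,u_1,\dots,G_{j-1},u_{j-1}$ and one query to $G_j$.

Given an algorithm, define an *ideal run* with $J$ phases. In phase $j$ the queries are answered according to $G^{(j)}$. The phase ends after $T$ queries, or just before the first query that hits the last key of $G_j$, whichever comes first. In the latter case that query is passed to the next phase. A phase may be empty.

Condition on the algorithm's random choices and on $G_1,u_1,\dots,G_{j-1},u_{j-1}$. Phase $j$ is then the run of an algorithm querying $G_j$, which is independent of these data. So its expected length is at least $\gamma T$.

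The queries of phase $j$ are also independent of $u_j,\dots,u_J$. By (K1), the probability that in some phase $j$ a query hits one of these keys is at most $J^2Te^{-m/32}$. If this does not happen, the real run agrees with the ideal run, and $\tau$ is at least the total length of the phases. That length never exceeds $JT$, and the lemma follows. ∎

It remains to choose the parameters. Let $c>0$ be a small absolute constant, and let $L$ be the largest integer with $2^L\le c\lambda^2N^2$. We take $C_0$ in (2) large in terms of $c$; this also makes $\lambda$ large. Since $\lambda^2\le n$, we have $L\le2\lambda$. For $0\le k\le L+1$ put

$$\mu_k=128(k+3)+\lambda^22^{(k-L)/2},\qquad m_k=\lceil\mu_k\rceil,\qquad w_k=\sqrt{2^k\mu_0/\mu_k}.$$

By (2), $384\le\mu_0\le385$. Also $1\le\mu_{k+1}/\mu_k\le\sqrt2$, so $w_0=1$ and $w_{k+1}/w_k\ge2^{1/4}$.

We first check smoothness. We have $\eta_k\le4\mu_02^k/w_k=O(2^{3k/4})$, so the recursion of Lemma 4 gives $D_k=O(2^k)$. Since $m_kw_k^2\ge2^k$, Lemma 5 applies with $\kappa=O(1)$, and both of its sums are bounded by geometric series. We may therefore take $\Lambda$ in Lemma 3 to be an absolute constant, independent of $c$. The largest half-width satisfies

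$$w_{L+1}^2\le385\cdot2^{L+1}/\lambda^2\le770\,cN^2.$$

So the condition $C_1\Lambda W\le N$ holds when $c$ is small.

We next count variables. A lock of level $L$ and one register of level $L+1$ together have $O(L^2+\lambda^2)=O(\lambda^2)$ variables. By (2) there is room for $J=\Omega(n/\lambda^2)$ of them. Thus $T^*=J2^L=\Omega(nN^2)$.

Finally, apply Lemma 6 at each level. The lock of level $L$ is $(\gamma,2^L)$-hard, with

$$\gamma\ge1-\sum_{k\ge0}2^{k+1}e^{-4(k+3)}\ge0.99.$$

The series (6) loses a further $J^22^Le^{-m_{L+1}/32}\le16^\lambda e^{-\lambda^2/32}\le0.01$. So (6) is $(0.98,T^*)$-hard, and Markov's inequality gives $\Pr(\tau<T^*/2)\le0.04$.

Count the output of an algorithm as one more query. By Lemmas 3 and 4, a correct output hits the last key. An algorithm that is correct with probability at least $1/2$ therefore makes at least $T^*/2-1$ evaluations with probability at least $0.46$. Averaging over the finitely many choices of keys gives our first lower bound.

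**Theorem 2.** *Assume (2). Let $A$ be an algorithm, possibly randomized, that uses function and gradient evaluations. Suppose that for every $f$ satisfying (1) it returns an $\epsilon$-approximate local minimum with probability at least $1/2$. Then for some such $f$ the expected number of evaluations made by $A$ is $\Omega(nN^2)$.*

## 4 A lower bound for deterministic algorithms without gradients

Theorem 1 exceeds the bound of Theorem 2 by a factor $\sqrt n$. We show that under (2) this factor is necessary, up to logarithms.

The idea is to hide one register among $P$ candidates, with $P$ close to $n$. A linear function of the other candidates cancels the effect of the true one on the next $P/2$ function values. The coefficients of this linear function have 1-norm only about $\sqrt P$. So it uses up about $\sqrt P$ of the available descent, and it wastes about $P$ evaluations. The coefficients come from the following lemma.

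**Lemma 7.** *Given $P/2$ vectors in $\mathbb R^P$, there are an index $i$ and a vector $c$ orthogonal to all of them such that $c_i=1$, $\|c\|_\infty\le1$ and $\|c\|_1\le\sqrt{2P}$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the given vectors. Its trace is at least $P/2$, so $\Pi_{ii}\ge1/2$ for some $i$. Put $c=\Pi e_i/\Pi_{ii}$. Then $c_i=1$ and $\|c\|_2^2=1/\Pi_{ii}\le2$, which implies both bounds. ∎

Let $b=\lceil64\lambda\rceil$, and let $P=4^h$ be the largest power of 4 with $325\lambda^2P\le n$. By (2) we have $h\ge1$. In this section we take

$$m_k=b\min(2^k,P),\qquad w_k=\sqrt{\max(1,2^k/P)},$$

so that $m_kw_k^2=b2^k$. The top level $L$, chosen below, will satisfy $2h\le L\le2\lambda$. In place of the single register of level 0 we provide a *pool* of $P$ such registers. The total number of variables is at most $(2L+1)Pb\le n$.

A *cell* is built as follows. Choose a key for each pool register, and let $q_1,\dots,q_P$ be the overlaps. Choose $i$ and $c$ with $c_i=1$ and with the two norm bounds of Lemma 7. Build a lock $G$ of level $h$ as in Section 3, using pool register $i$ as its register of level 0. Its first lock of level 0, reached by always taking $G_1$ in (5), uses the key just chosen for that register. The cell is

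$$\tilde G=G-\eta_0\sum_{l\ne i}c_lq_l-B,\qquad B=\eta_0\sqrt{2P}.$$

The added terms lie in $[-2B,0]$ and involve no variable of $G$. So a cell is a lock of level $h$, and all cells live on the same box. We increase $D_h$ by $2B$. At a point that hits no key of $G$, repeated use of (5) gives $G=-\eta_0(1+q_i)$, and hence

$$\tilde G=-\eta_0-B-\eta_0\sum_{l=1}^Pc_lq_l.\tag{7}$$

Now combine $S=2^{L-h}$ cells by (5), in a complete binary tree, into a lock of level $L$. The hard function is this lock with $r=-1$. Each of its rest points hits its last key.

We check smoothness as before. Since $\eta_k\le2b2^k$ and $B=O(b2^h)$, we have $D_k=O((k+1)b2^k)$, so $\kappa=O(\lambda)$. The linear terms of a cell have zero Hessian. Their partial derivatives are at most 2 in magnitude, and they add at most $B=O(m_hw_h)$ to $\beta$. The proof of Lemma 5 therefore applies, with every pool variable counted as a variable of level 0. Each of the $L+1$ ratios in that lemma is at most 1. So we may take $\Lambda=C_2\lambda^2$ in Lemma 3, with $C_2$ an absolute constant.

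Let $L$ be the largest integer with $C_1C_2\lambda^2w_L\le N$. By (2), $L\ge2h$. Also $2^L=Pw_L^2\le nN^2$, so $L\le2\lambda$, as promised. We have $w_L=\Omega(N/\lambda^2)$ and $P=\Omega(n/\lambda^2)$. Therefore

$$T=SP/2=\tfrac12P^{3/2}w_L^2=\Omega(n^{3/2}N^2/\lambda^7).$$

Note that $T\le4^\lambda$, so $Te^{-b/32}<1$. By (K1), for any $T$ points and any register there is a key that none of the points hits.

We now choose the keys and the cells in response to the algorithm. Number the cells $1,\dots,S$ from left to right. Assign the keys inside cell $t$ to *stage* $t$. In each application of (5) above the cells, assign $u_j$ to the stage of the rightmost cell of $G_j$.

**Lemma 8.** *Suppose that a point hits no key of stage $t$ or later. Then the value of the hard function there is given by a formula that involves only the point, the cells and keys of stages before $t$, and the value of cell $t$ at that point with $r=-1$.*

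**Proof.** Follow the path from cell $t$ to the root. At each application of (5) on this path, let $G_j$ be the lock containing cell $t$. The last key of $G_j$ and the keys $u_l$ with $l\ge j$ belong to stage $t$ or later, so they are not hit. The value of (5) is therefore that of the function $G^{(j)}$ in the proof of Lemma 6. This involves only $G_j(\cdot,-1)$ and, if $j=2$, the lock $G_1$ and the key $u_1$. The last two belong to earlier stages. ∎

Fix a deterministic algorithm that uses only function values. Count its output as a query, and repeat that query if the algorithm stops early. For $t=1,\dots,S$, do the following.

1. Answer the next $P/2$ queries by the formula of Lemma 8, using $-\eta_0-B$ as the value of cell $t$.
2. For each pool register, choose a key that no query so far hits.
3. Each of the $P/2$ queries now determines a vector $(q_1,\dots,q_P)$. Apply Lemma 7 to these vectors to obtain $i$ and $c$ for cell $t$.
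4. Choose the remaining keys of stage $t$ so that no query so far hits them.

Consider the finished function. A query answered in stage $t$ hits no key of stage $t$ or later. By (7) and the choice of $c$, cell $t$ has the value $-\eta_0-B$ at that query. So by Lemma 8 every answer was correct.

The last key belongs to stage $S$, and none of the $T$ queries hits it. Hence none of them is a rest point. By Lemma 3, the algorithm cannot have returned an $\epsilon$-KKT point after fewer than $T$ evaluations. This gives our second lower bound.

**Theorem 3.** *Assume (2). Let $A$ be a deterministic algorithm that uses only function evaluations and returns an $\epsilon$-approximate local minimum for every $f$ satisfying (1). Then for some such $f$ it makes $\Omega(n^{3/2}N^2/\log^7(nN))$ evaluations.*

## 5 A faster algorithm when randomization is allowed

The adversary of Section 4 must know the queries before it fixes the function. We now show that randomization removes the factor $\sqrt n$, at the price of two logarithms. The new algorithm, TRACK2, differs from TRACK1 only in the epoch length and the update rule.

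After each move, TRACK2 samples a few coordinates, favoring those in which the gradient has just changed, and measures them again. The sampler is a simple form of the precision sampling of Andoni, Krauthgamer and Onak [2011].

**Lemma 9.** *There is a randomized procedure that makes $O(\log n)$ measurements of a vector $v$ with $\|v\|_1\le1$ and returns an index. For every $i$, it returns $i$ with probability at least $|v_i|/80$.*

**Proof.** Draw $U_1,\dots,U_n$ independently and uniformly from $(0,1]$, and put $z_l=v_l/U_l$. Perform $R$ independent trials. In each, draw a uniform $\sigma\in\{-1,1\}^n$, measure $\sigma^Tz$ with error at most 4, and let $\zeta\in\{-1,1\}$ be the sign of the result. Each trial is one measurement of $v$. Return an index $l$ for which the average of $\zeta\sigma_l$ over the trials has the largest magnitude.

Fix $i$. The event $|z_i|\ge20$ has probability $|v_i|/20$. Moreover,

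$$\mathbb E\min(z_l^2,16)\le\int_0^{16}|v_l|\,t^{-1/2}\,dt=8|v_l|.$$

By Markov's inequality, $\sum_{l\ne i}z_l^2<16$ with probability at least $1/2$. The two events are independent. Fix values of the $U_l$ for which both occur.

By Chebyshev's inequality, in each trial $|\sum_{l\ne i}\sigma_lz_l|<16$ with probability at least $15/16$. In that case $\zeta=\sigma_i\operatorname{sign}(z_i)$. It follows that $|\mathbb E\,\zeta\sigma_i|\ge7/8$, and that $|\mathbb E\,\zeta\sigma_l|\le1/8$ for $l\ne i$. By Hoeffding's inequality, for a suitable $R=O(\log n)$ all $n$ averages are within $1/4$ of their means with probability at least $1/2$. The procedure then returns $i$. ∎

Take $E=n$ and $\nu=\lceil80\ln(2n^2)\rceil$. After move $t$ of an epoch, the vector $v^t=\nabla F(y_t)-\nabla F(y_{t-1})$ has 1-norm at most 1, by Lemma 1. Run the procedure of Lemma 9 on it $\nu$ times, independently. For each returned index $i$, replace $\hat g_i$ by a measurement of $\partial_iF(y_t)$ with error at most $1/4$. Leave the other entries alone. An epoch then costs $O(n\log^2n)$ evaluations.

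We claim that, given the past, each epoch is accurate with probability at least $1/2$. If an epoch is not accurate, there are an index $i$ and times $0\le t_0<t<n$ such that $i$ is not returned after any of the moves $t_0+1,\dots,t$, although

$$A_t=|v_i^{t_0+1}|+\dots+|v_i^t|\ge1.$$

Fix $i$ and $t_0$. Let $X_t=e^{\nu A_t/80}$ as long as $i$ has not been returned since time $t_0$, and let $X_t=0$ afterwards. Keep $X_t$ constant once the updates of the epoch have ended.

The vector $v^t$ is determined before the sampling at time $t$, and that sampling misses $i$ with probability at most $e^{-\nu|v_i^t|/80}$. So $X_t$ is a nonnegative supermartingale starting at 1. It reaches $e^{\nu/80}$ with probability at most $e^{-\nu/80}\le1/(2n^2)$. A union bound over the $n^2$ pairs $(i,t_0)$ proves the claim.

By the claim and (4), the expected number of epochs is at most $2(4K^2+2)=O(N^2)$. As noted in Section 2, the returned point is correct whether or not the epochs are accurate. We summarize.

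**Theorem 4.** *For every $f$ satisfying (1), the randomized algorithm TRACK2 stops with probability one and returns an $\epsilon$-approximate local minimum. It makes $O(nN^2\log^2n)$ function evaluations in expectation and no gradient evaluations.*

## 6 Comparison with earlier bounds

Much of the work following Vavasis holds $n$ fixed and asks for the exponent of $N$. Bubeck and Mikulincer [2020] lowered his exponent $2n/(n+2)$ to $2(n-1)/(n+1)$. Hollender and Zampetakis [2025] matched his deterministic lower bound $\Omega(\sqrt N)$ for $n=2$. Ou, Paudice and Wang [2027] determined the randomized exponent for every fixed $n\ge3$ and the deterministic exponent for every fixed $n\ge4$. We do not improve these exponents. Those results do not determine the growth in $n$, which is our subject.

For unconstrained problems with a bounded initial gap, Carmon, Duchi, Hinder and Sidford [2020] proved an $\Omega(\epsilon^{-2})$ lower bound in high dimension. Zhou, Liu and Suzuki [2026] proved it for every $n\ge7$. These bounds use Euclidean norms and have no factor $n$. Condition (1) is stronger than its Euclidean counterpart, and the $\epsilon$-KKT condition is weaker. So Theorem 2 also holds in Euclidean norms on the cube.

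Our hard functions owe several ideas to earlier work. Hiding the solution at the end of a long descent is Vavasis's method. Revealing secret vectors one after another is the chain method of Carmon et al. Nested constructions at many scales appear in Zhou et al. and in Ou et al. Choosing hidden data orthogonal to past queries is the resisting-oracle technique of Nemirovsky and Yudin [1983]. To our knowledge the composition (5) and the cells of Section 4 are new.

Without gradients, finite differences and random-direction methods such as that of Nesterov and Spokoiny [2017] pay a factor $n$ over gradient descent. Compressed sensing reduces this factor when the gradient is sparse or compressible, as in Wang, Du, Balakrishnan and Singh [2018] and Cai, McKenzie, Yin and Zhang [2022]. Bandeira, Scheinberg and Vicente [2012] use it for sparse Hessians. Under (1), both the gradient and the Hessian may be dense. What we use is that the *change* in the gradient over one move has small 1-norm.

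The dyadic summation in Section 2 is the device used for private counters by Dwork, Naor, Pitassi and Rothblum [2010]. The gap between Theorems 3 and 4 reflects a known quadratic gap between deterministic and randomized estimation of a vector of bounded 1-norm; see Nelson, Nguyen and Woodruff [2014]. Peng, Tang and Jia [2026] separate deterministic from randomized derivative-free methods under a different hypothesis, a bound on the trace of the curvature.

## 7 Conclusions

Under Vavasis's hypothesis (1) and in the range (2), we have found the complexity of approximate local minimization with and without gradients. With gradients it is $\Theta(nN^2)$. Without them it is, up to logarithmic factors, $nN^2$ for randomized algorithms and $n^{3/2}N^2$ for deterministic ones.

Several questions remain. Can the logarithms in Theorem 3 be removed, and is any logarithm necessary in Theorem 4? Do the lower bounds hold when $n$ is only a constant multiple of $\log N$, or when $N$ is a large constant? Finally, our measurements use small differences of exact function values. How much noise in these values can be tolerated before the savings are lost?
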